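# Instance-Optimal Estimation in Decision-Focused Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic decision-focused (DF) divergence of Liu and Liu (2026) is the smallest regret of retaining the solutions of a linear program after a population shift. They bound the error of its plug-in estimator by a multiple of $\sqrt{K/n}$, where $K$ counts the decisions in use and $n$ is the sample size. We determine the optimal rate for every vector of decision shares and every fixed dimension $d\ge2$, with no logarithmic gap. First, we show that the convex position of the decisions removes one dimension from the problem. Second, we bound the plug-in error by an explicit function of the shares, with a universal constant. This function equals $n^{-1/2}$ for $d\le5$, however large $K$ is. For $d\ge6$, it is at most $n^{-1/2}\min\{K,n\}^{1/2-2/(d-1)}$. Third, for every share vector, we construct a feasible region on which no estimator improves on this rate by more than a factor depending on $d$.

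## 1. Introduction

A discrepancy between two populations can guide an operational choice only if it can be estimated from the available samples. The optimistic DF divergence is designed for one such choice: whether to re-optimize individual decisions after the population has changed. Liu and Liu (2026, Theorem 4) prove that its plug-in estimator has error $O(B\sqrt{K_\mu/n})$. Here $B$ bounds the regret, and $K_\mu$ is the number of extreme points used by the original population $\mu$.

This guarantee becomes vacuous once the decisions outnumber the observations, which can happen even for a polygon. We study the following question.

> *For given decision shares and a given dimension, how accurately can the unavoidable regret be estimated?*

### 1.1. Estimation with many decisions

Counting decisions ignores two features of the problem. The first is *convex position*: optimal decisions lie on the boundary of the feasible region, although that boundary is not smooth. The second is *unequal use*: a rare decision contributes less error than a common one.

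One quantity captures both. For a probability vector $p$, put $m:=\max\{d-1,4\}$ and $\gamma:=m/(2m-4)\in(1/2,1]$, and define
$$
\Psi_{n,d}(p):=\frac1{\sqrt n}\Big(\sum_i p_i\,\max\{p_i,1/n\}^{\gamma-1}\Big)^{1/(2\gamma)}. \tag{1}
$$
We show that (1) is the optimal estimation rate. Table 1 compares it with the earlier bounds.

| Setting | Earlier upper bound | Optimal rate |
|---|---|---|
| $d=4$ | $\min\{\sqrt{K/n},\ n^{-1/2}\log n\}$ | $n^{-1/2}$ |
| $d=5$ | $\min\{\sqrt{K/n},\ n^{-2/5}\}$ | $n^{-1/2}$ |
| $d\ge6$, worst shares | $\min\{\sqrt{K/n},\ C_dn^{-2/d}\}$ | $n^{-1/2}\min\{K,n\}^{1/2-2/(d-1)}$ |
| $d\ge6$, shares $p$ | as above | $\Psi_{n,d}(p)$ |

*Table 1. Error orders for $K$ decisions. The middle column combines Liu and Liu (2026) with the bounds for quadratic transport of Chizat et al. (2020).*

**Contributions.**

- **A reduction of the dimension (Section 3).** For every polytope, the nonlinear part of the estimation error is dominated by a quadratic transport cost in one dimension fewer.
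- **A share-dependent error bound (Section 3).** The plug-in error is $O(B\Psi_{n,d}(p))$, with a constant independent of the dimension and the polytope.
- **A matching lower bound for every share vector (Section 4).** It applies to all estimators, even when $\mu$ is known.

**Organization of the paper.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds. Section 5 treats the worst-case regret, and Section 6 concludes. The appendices contain the proofs.

### 1.2. Literature review

**Upper bounds for transport costs.** Chizat et al. (2020) and Manole and Niles-Weed (2024) obtain the rate $n^{-2/d}$ for quadratic and smooth costs when $d\ge5$. Hundrieser et al. (2024) show that the simpler marginal governs the rate, and their results cover finite supports and $C^2$ submanifolds. The constants depend on the support, so these results do not directly give a bound that is uniform over polytopes. Liu and Liu (2026) observe that $\sqrt{K_\mu}$ can be replaced by $\sum_i\sqrt{p_i}$ in the term due to the first sample, but they retain $\sqrt{K_\mu}$ for the second.

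**Lower bounds.** Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024) prove minimax lower bounds for Wasserstein distances and costs. Kato and Wang (2026) treat separated marginals, and Leung et al. (2026) treat entropic costs. In high dimensions these bounds lose logarithmic factors, and they do not prescribe the weights of a marginal. Optimality for each probability vector is in the spirit of Valiant and Valiant (2017).

**Techniques.** Our reduction adapts the parametrization of Minty (1962), which also underlies the midpoint matching of Kato and Wang (2026). We combine it with Milman's ellipsoid and the regularization of Lasry and Lions (1986). We also use heat smoothing, as in Ambrosio et al. (2019), and dyadic decompositions, as in Fournier and Guillin (2015). The lower bound uses two fuzzy hypotheses (Tsybakov 2009) and concatenated Reed–Solomon codes (Forney 1966). Its contrast between potentials and cycles recalls the acyclicity lower bound of Bender and Ron (2002).

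## 2. The Decision-Focused Divergence

We use the model of Liu and Liu (2026) and write $|\cdot|$ for the Euclidean norm. Let $S\subset\mathbb R^d$ be a polytope with extreme points $w_i$. An oracle selects an extreme point $w^*(x)\in\arg\min_{w\in S}x^\top w$. The regret of $w_i$ at $y$ is
$$c_i(y):=y^\top w_i-\min_{w\in S}y^\top w.$$

The population for decision making $\mu$ has *decision shares* $p_i:=\mu(w^*=w_i)$. Let $I:=\{i:p_i>0\}$ and $K_\mu:=|I|$. Let $d_\mu\le d$ be the dimension of the affine hull of $\{w_i:i\in I\}$.

The population for evaluation $\nu$ is supported on a bounded set $\mathcal Y$, which we may take to be compact. Put $B:=\max_{i\in I}\max_{y\in\mathcal Y}c_i(y)$. The divergence is
$$
W(\mu,\nu):=\min_{\pi\in\Gamma(p,\nu)}\int c_i(y)\,d\pi(i,y)=\max_{f\in\mathbb R^I}\Big\{\sum_if_ip_i+\int g_f\,d\nu\Big\}, \tag{2}
$$
where $\Gamma(p,\nu)$ is the set of couplings and $g_f:=\min_{i\in I}(c_i-f_i)$. The second equality is Kantorovich duality. Some maximizer satisfies $-B\le f\le0$ and $0\le g_f\le B$ on $\mathcal Y$ (Liu and Liu 2026, proof of Theorem 4).

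We observe an i.i.d. sample $(X_k)$ of size $n_\mu$ from $\mu$ and an i.i.d. sample $(Y_k)$ of size $n_\nu$ from $\nu$. The samples are *paired* if $n_\mu=n_\nu$ and the pairs $(X_k,Y_k)$ are i.i.d. We write $n:=\min\{n_\mu,n_\nu\}$, and $\widehat W:=W(\hat\mu,\hat\nu)$ for the plug-in estimator.

## 3. Finite-Sample Estimation Error Bound

The geometric input is a bound on the cost of exchanging the decisions of two individuals.

**Proposition 1 (Dimension reduction).** *Let $B=1$ and $m=\max\{d_\mu-1,4\}$. There is a Borel map $Z:I\times\mathcal Y\to\mathbb R^m$ such that, for all $(i,y)$ and $(i',y')$,*
$$
(w_i-w_{i'})^\top(y'-y)\le\min\{|Z(i,y)-Z(i',y')|^2,\,2\}. \tag{3}
$$
*Its image lies in $\mathcal B:=\bigcup_{l=1}^{N}\{z:|z-10le_1|\le4\}$, where $N\le C^m$ and $C$ is universal.*

**Theorem 1 (Share-dependent concentration).** *There is a universal constant $C$ such that the following hold for every $\delta\in(0,1)$.*

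*(i) If the samples are independent or paired, then with probability at least $1-\delta$,*
$$
|\widehat W-W(\mu,\nu)|\le CB\Big(\Psi_{n,d_\mu}(p)+\sqrt{\frac{\log(2/\delta)}{n}}\Big). \tag{4}
$$

*(ii) Under arbitrary dependence between the samples, (4) holds with $n^{-2/\max\{d_\mu-1,4\}}$ in place of $\Psi_{n,d_\mu}(p)$.*

The function $\Psi_{n,d}$ is nondecreasing in $d$. The sum in (1) is at most $n^{1-\gamma}$, and also at most $\sum_ip_i^\gamma\le K_\mu^{1-\gamma}$. Hence
$$
\Psi_{n,d}(p)\le\frac{\min\{K_\mu,n\}^{1/2-2/m}}{\sqrt n}
\qquad\text{and}\qquad
\Psi_{n,d}(p)\le\frac{\sum_i\sqrt{p_i}}{\sqrt n}. \tag{5}
$$
The first inequality is an equality for uniform shares. It shows that part (i) improves the leading term of Liu and Liu by a factor of order at least $K_\mu^{2/m}$. The second extends their share-dependent refinement to both samples. When $d_\mu\le5$, part (ii) removes $K_\mu$ from their theorem under exactly its hypotheses.

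**Remark 1 (Many rare decisions).** Let $d\ge6$ and $p_i\propto i^{-a}$ for $i\le K$. If $a>2-4/(d-1)$, then $\sum_ip_i^\gamma$ is bounded in $K$. The rate is then $n^{-1/2}$ uniformly in the number of decisions.

## 4. Minimax Lower Bound

The next theorem shows that no estimator admits a better bound in terms of $p$, $d$, $n$ and $B$, apart from a factor depending on $d$.

**Theorem 2 (Optimality for every share vector).** *For each $d\ge2$ there is $c_d>0$ with the following property. For every finite probability vector $p$ and every $n\ge1$, there are a polytope $S\subset\mathbb R^d$, a population $\mu$ with decision shares $p$, and a finite set $\mathcal Y$ with $B\le1$, such that*
$$
\inf_{\widetilde W}\ \sup_{\nu\in\mathcal P(\mathcal Y)}\ \mathbb P\big(|\widetilde W-W(\mu,\nu)|\ge c_d\Psi_{n,d}(p)\big)\ge\frac14 .
$$
*The infimum is over all estimators based on $n$ independent draws from $\nu$ and full knowledge of $S$, $\mu$ and $\mathcal Y$.*

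The proof embeds a directed network in the linear program, with a hidden set of active edges. Under one hypothesis, most of the flow through these edges closes into cycles and the divergence is small. Under the other, a potential increases along every active edge and the divergence is large. Repeated encoding hides the hypothesis, and the losses of the successive encodings are summable.

Integrating (4), using (5), and applying Theorem 2 to uniform shares gives the following.

**Corollary 1 (Minimax rate).** *Let $d\ge2$, and take independent samples of size $n$. Over all instances in $\mathbb R^d$ with $K_\mu\le K$ and $B\le1$, the minimax mean absolute error lies between $c_d/4$ and $C$ times*
$$n^{-1/2}\min\{K,n\}^{1/2-2/m}.$$

For fixed $d$, a small error $\epsilon$ therefore requires, and is achieved with, a sample size of order $\min\{K^{1-4/m}\epsilon^{-2},\epsilon^{-m/2}\}$.

## 5. Extension: Worst-Case Regret

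The worst-case regret $R^{\rm WC}$ replaces the minimum over couplings in (2) by a maximum. Thus $B-R^{\rm WC}$ is the transport value for the costs $B-c_i(y)$. The proof of Theorem 1 uses only that the costs are continuous, take values in $[0,B]$, and have differences $y^\top(w_i-w_{i'})$. These properties persist with $-y$ in place of $y$.

**Corollary 2 (Concentration for the worst-case regret).** *Theorem 1 holds with $R^{\rm WC}$ in place of $W$.*

## 6. Conclusion

In each fixed dimension $d\ge2$, the function (1) is the optimal rate for estimating the DF divergence from samples of equal size, and the plug-in estimator attains it for all share vectors at once. Three questions remain. The constant in our lower bound depends on $d$, and we have not determined its best order. The hard polytope depends on $p$ and $n$, so a particular feasible region may allow faster estimation. Finally, for $d_\mu\ge6$, our share-dependent bound covers independent and paired samples, but not arbitrary dependence.

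## Appendix A. Additional Results and Proofs for Section 3

The case $B=0$ is trivial, so we scale to $B=1$. Throughout, $m=\max\{d_\mu-1,4\}$, and $C$ denotes universal constants.

### A.1. Reduction to a quadratic cost

We use Milman's theorem (Pisier 1989, Chapter 7): for every origin-symmetric convex body $T\subset\mathbb R^k$, there is a centered ellipsoid $\mathcal E$ such that $C^k$ translates of $\mathcal E$ cover $T$, and $C^k$ translates of the polar $\mathcal E^\circ$ cover $T^\circ$.

**Proof of Proposition 1.** We have $|y^\top(w_i-w_{i'})|=|c_i(y)-c_{i'}(y)|\le1$, which gives the bound $2$ in (3). We may assume $k:=d_\mu\ge1$.

Let $T:=\operatorname{conv}\{w_i-w_{i'}:i,i'\in I\}$. Translate the decisions so that one of them is $0$, and project $\mathcal Y$ onto the span of $T$. Then $w_i\in T$ and $y\in T^\circ$. Choose dual coordinates for $w$ and $y$ in which $\mathcal E$ and $\mathcal E^\circ$ are unit balls. These operations preserve the left side of (3).

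Each $w_i$ is an extreme point of $\operatorname{conv}\{w_j:j\in I\}$. It therefore has a unit normal $n_i$ with $n_i^\top(w_j-w_i)\ge0$ for all $j\in I$. Cover the unit sphere by $C^k$ caps of angular radius $\pi/4$. Partition $I\times\mathcal Y$ according to the first covering ball containing $w_i$, the first containing $y$, and the first cap containing $n_i$. There are at most $C^m$ pieces.

On one piece, translate $w$ and $y$ by the centers of their balls, and rotate so that the cap is centered at $e_k$. Write $w_i=(u_i,\tau_i)$ and $-y=(v,t)$ in $\mathbb R^{k-1}\times\mathbb R$. The normal $n_i$ is a positive multiple of $(-\zeta_i,1)$ with $|\zeta_i|\le1$, so
$$\tau_i-\tau_{i'}\le\zeta_i^\top(u_i-u_{i'}).$$
Put $\tilde v:=v+(1+t)\zeta_i$. Since $1+t\ge0$ and $1+t'\ge0$, two pairs in the piece satisfy
$$
\begin{aligned}
(w_i-w_{i'})^\top(y'-y)&=(v-v')^\top(u_i-u_{i'})+(1+t)(\tau_i-\tau_{i'})+(1+t')(\tau_{i'}-\tau_i)\\
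&\le(\tilde v-\tilde v')^\top(u_i-u_{i'})\le\tfrac14\big|(u_i+\tilde v)-(u_{i'}+\tilde v')\big|^2 .
\end{aligned}
$$
Moreover $|u_i+\tilde v|\le4$. Embed $\mathbb R^{k-1}$ in $\mathbb R^m$, and set $Z:=10le_1+u_i+\tilde v$ on the $l$th piece. Images of different pieces are at distance at least $2$, so (3) holds across pieces as well. ∎

Let $\mathsf T$ be the optimal transport cost on $\mathbb R^m$ for the cost $\min\{|z-z'|^2,2\}$. This cost is a squared metric, so $\sqrt{\mathsf T}$ satisfies the triangle inequality.

Fix optimizers $\pi$ and $f$ in (2), with $f$ normalized as in Section 2. Put $e(i,y):=c_i(y)-f_i-g_f(y)\ge0$. Then $\pi$ is concentrated on $\Sigma:=\{e=0\}$. Let $\hat p$ be the empirical shares, and define the centered linear term
$$\mathcal L:=\sum_if_i(\hat p_i-p_i)+\int g_f\,d(\hat\nu-\nu).$$

**Lemma 1 (Comparison).** *Let $\alpha,\beta$ be finitely supported probability measures on $\Sigma$. If $\alpha$ has first marginal $\hat p$ and $\beta$ has second marginal $\hat\nu$, then*
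$$0\le\widehat W-W(\mu,\nu)-\mathcal L\le\mathsf T(Z_\#\alpha,Z_\#\beta).$$

**Proof of Lemma 1.** The middle expression is the transport value between $\hat p$ and $\hat\nu$ for the cost $e$. For $(i,y),(i',y')\in\Sigma$,
$$e(i,y')\le e(i,y')+e(i',y)=(w_i-w_{i'})^\top(y'-y).$$
Lift an optimal coupling of $Z_\#\alpha$ and $Z_\#\beta$ to a coupling of $\alpha$ and $\beta$. Under it, $(i,y')$ has marginals $\hat p$ and $\hat\nu$. Now apply (3). ∎

### A.2. Smooth test functions

Let $\mathcal H$ be the class of differentiable $h:\mathbb R^m\to[-1,1]$ whose gradient is $15$-Lipschitz. These gradients are bounded by $C$.

**Lemma 2 (Smooth duality).** *For probability measures $\rho,\rho'$ on $\mathbb R^m$,*
$$\mathsf T(\rho,\rho')\le\sup_{h\in\mathcal H}\Big\{\int h\,d(\rho-\rho')-\frac1{42}\int|\nabla h|^2\,d(\rho+\rho')\Big\}.$$

**Proof of Lemma 2.** By duality, $\mathsf T$ is the supremum of $\int G\,d\rho-\int b\,d\rho'$ over bounded continuous $b$, where
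$$G(x):=\inf_{x'}\big(b(x')+\min\{|x-x'|^2,2\}\big).$$
Normalize so that $\inf b=-1$. Then $|G|\le1$, and $\psi:=|\cdot|^2-G$ is convex.

Let $h(x):=\max_{x'}\{G(x')-3|x-x'|^2\}$. The maximizer $x^+$ is the proximal point of $\psi/4$ at $3x/2$, so it is $\frac32$-Lipschitz in $x$. Hence $\nabla h(x)=6(x^+-x)$ and $h\in\mathcal H$.

Since $G(x^+)\le b(x)+|x^+-x|^2$, we have $h\le b-|\nabla h|^2/18$. For every $v$,
$$G(x)\le h(x+v)+3|v|^2\le h(x)+\nabla h(x)^\top v+\tfrac{21}2|v|^2 .$$
Minimizing over $v$ gives $G\le h-|\nabla h|^2/42$. ∎

**Lemma 3 (Smoothing for $m\ge5$).** *There are vectors $k_{t,z}\in L^2(\mathbb R^m)$, continuous in $z$, with $\|k_{t,z}\|\le Ct^{1-m/4}$ and the following property. For each $h\in\mathcal H$, some $H$ in the unit ball of $L^2$ satisfies*
$$|h(z)-\langle k_{t,z},H\rangle|\le Ct\qquad\text{for all }t>0,\ z\in\mathcal B .$$

**Proof of Lemma 3.** Multiply $h$ by a sum of radial cutoffs that equals $1$ on $\mathcal B$ and vanishes outside the concentric balls of radius $5$. The product $\tilde h$ has a $C$-Lipschitz gradient, so $H_0:=-\Delta\tilde h/(2m)$ is bounded by $C$. A ball of radius $5$ has volume at most $(C/m)^{m/2}$, and there are at most $C^m$ balls. Thus $\|H_0\|\le(C_0/m)^{m/4}$ for a universal $C_0$.

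Let $\varphi_s$ be the density of $N(0,(s/m)\mathrm{Id})$, so that $\|\varphi_s\|\le(m/s)^{m/4}$. The heat equation gives $\tilde h=\int_0^\infty\varphi_s*H_0\,ds$. Set
$$H:=(m/C_0)^{m/4}H_0,\qquad k_{t,z}:=(C_0/m)^{m/4}\int_{C_0t}^\infty\varphi_s(\cdot-z)\,ds .$$
The omitted integral over $s\le C_0t$ is at most $Ct$ in absolute value. Since $m\ge5$,
$$\|k_{t,z}\|\le\int_{C_0t}^\infty(C_0/s)^{m/4}\,ds\le4C_0t^{1-m/4}.\qquad∎$$

**Lemma 4 (One-sample bound).** *If $\rho_n$ is the empirical measure of $n$ independent draws from a law $\rho$ on $\mathcal B$, then $\mathbb E\,\mathsf T(\rho_n,\rho)\le Cn^{-2/m}$.*

**Proof of Lemma 4.** For $m\ge5$, Lemmas 2 and 3 give the bound $Ct+Ct^{1-m/4}n^{-1/2}$. Take $t=n^{-2/m}$.

For $m=4$, the set $\mathcal B$ lies in a cube of universal size. Give its dyadic subcubes of generation $j$ the normalized volume $|Q|=2^{-4j}$, and choose $J$ with $2^{4J}\le n<2^{4J+4}$. Fix $h\in\mathcal H$ and put $s:=|\nabla h|$.

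*Step 1: Dyadic expansion.* Let $h_j$ be the Lebesgue average of $h$ on cubes of generation $j$. Then
$$|h-h_J|\le C2^{-J}s+C4^{-J}\le s^2/84+Cn^{-1/2}.$$
This uses half of the penalty in Lemma 2.

Let $\xi_Q$ be the sum of $|\rho_n(Q')-\rho(Q')|$ over the children $Q'$ of $Q$, so that $\mathbb E\xi_Q^2\le16\rho(Q)/n$. Telescoping and the $L^1$ Poincaré inequality on cubes give
$$
\int h_J\,d(\rho_n-\rho)\le C\sum_{j<J}2^{-j}\sum_Q\xi_Q\operatorname{avg}_Qs. \tag{6}
$$
Here $Q$ ranges over cubes of generation $j$ with $\rho(Q)>0$, and the average is with respect to Lebesgue measure.

*Step 2: Passing to $\rho$-averages.* Call a dyadic cube $P\subset Q$ *light* if $\rho(P)/\rho(Q)<|P|/(4|Q|)$. Let $\lambda_k(Q)$ be the fraction of $Q$ covered by light cubes of generation $j+k$, and put $\lambda(Q):=\sum_{k\ge1}2^{-k}\lambda_k(Q)$. We claim that
$$
\operatorname{avg}_Qs\le\frac4{\rho(Q)}\int_Qs\,d\rho+C2^{-j}\lambda(Q). \tag{7}
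$$

Descend from $Q$ through the cubes containing $x$. Let $P(x)$ be the last cube before the first light one, stopping at generation $j+k_0$ at the latest. Put $\underline s(x):=\inf_{P(x)}s$.

For $a>0$, the maximal cubes among $\{P(x):\underline s(x)>a\}$ are disjoint, not light, and contained in $\{s>a\}$. Hence
$$|\{\underline s>a\}|/|Q|\le4\rho(Q\cap\{s>a\})/\rho(Q).$$
Also $s(x)-\underline s(x)\le15\operatorname{diam}P(x)$, whose average over $Q$ is at most $C2^{-j}(\lambda(Q)+2^{-k_0})$. Integrating over $a$ and letting $k_0\to\infty$ proves (7).

*Step 3: Summing over generations.* By Cauchy–Schwarz, the first term of (7) contributes at most $C\Theta\|s\|_{L^2(\rho)}$ to (6), where
$$\Theta:=\sum_{j<J}2^{-j}\Big(\sum_Q\frac{\xi_Q^2}{\rho(Q)}\Big)^{1/2},\qquad(\mathbb E\Theta^2)^{1/2}\le\frac{C2^J}{\sqrt n}\le Cn^{-1/4}.$$
After subtracting the remaining penalty $\|s\|_{L^2(\rho)}^2/84$, this contribution is at most $C\Theta^2$, uniformly in $h$.

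The second term of (7) does not depend on $h$. Its expected contribution is at most $Cn^{-1/2}\sum_j\sum_Q\sqrt{\rho(Q)|Q|}\,\lambda(Q)$. Let $\mathcal A_j:=\sum_Q\sqrt{\rho(Q)|Q|}\in[0,1]$, with the sum over generation $j$. For the subcubes $P$ of $Q$ of generation $j+k$,
$$1-\sum_P\sqrt{\frac{\rho(P)|P|}{\rho(Q)|Q|}}=\frac12\sum_P\Big(\sqrt{\frac{\rho(P)}{\rho(Q)}}-\sqrt{\frac{|P|}{|Q|}}\Big)^2\ge\frac{\lambda_k(Q)}8 .$$
Therefore
$$\sum_j\sum_Q\sqrt{\rho(Q)|Q|}\,\lambda_k(Q)\le8\sum_j(\mathcal A_j-\mathcal A_{j+k})\le8k.$$
Summing against $2^{-k}$ completes the proof. ∎

### A.3. Proof of Theorem 1

*Part (ii).* Using auxiliary randomness, complete the decision index of each $X_k$ to a pair with law $\pi$, and do the same for each $Y_k$. Each completed sample is i.i.d. Let $\alpha,\beta$ be their empirical measures, and let $\rho:=Z_\#\pi$. Lemma 1 gives
$$|\widehat W-W(\mu,\nu)|\le|\mathcal L|+2\mathsf T(Z_\#\alpha,\rho)+2\mathsf T(Z_\#\beta,\rho).$$
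Hoeffding's inequality controls the two averages in $\mathcal L$. The transport terms have bounded differences $2/n_\mu$ and $2/n_\nu$, so Lemma 4 and McDiarmid's inequality control them. A union bound proves (ii). For $m=4$, it also proves (i).

*Part (i) for $m\ge5$.* Changing one $X_k$ or one $Y_k$ changes $\widehat W$ by at most $1/n_\mu$ or $1/n_\nu$, respectively. Apply McDiarmid's inequality to the observations, or to the pairs. Since $\mathbb E\widehat W\ge W(\mu,\nu)$, it remains to show that $\mathbb E\widehat W-W(\mu,\nu)\le C\Psi_{n,d_\mu}(p)$. This is trivial for $n=1$.

*Step 1: Independent samples of equal size.* Draw a uniformly random subsample of size $n':=\lfloor n/2\rfloor$ from each sample, using disjoint indices in the paired case. The two subsamples are independent. By joint convexity of $W$, passing to them can only increase $\mathbb E\widehat W$. Moreover $\Psi_{n',d_\mu}\le\sqrt3\,\Psi_{n,d_\mu}$. We may therefore assume that the samples are independent and both have size $n$.

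*Step 2: Matching within decisions.* Attach labels to the $Y_k$ so that the labeled points are i.i.d. from $\pi$ and independent of the $X_k$. Let $\beta$ be their empirical measure, $\hat q$ its label frequencies, and $\beta_i$ its conditional law given label $i$. If $\hat q_i=0$, let $\beta_i$ be the point mass at a fresh draw from $\pi(\cdot\mid i)$.

Put $\alpha:=\sum_i\hat p_i\beta_i$ and $\xi_i:=\hat p_i-\hat q_i$, so that $\alpha-\beta=\sum_i\xi_i\beta_i$. For any numbers $t_i>0$, Lemmas 1–3 give
$$\widehat W-W(\mu,\nu)-\mathcal L\le C\sum_it_i|\xi_i|+\Big\|\sum_i\xi_i\kappa_i\Big\|,\qquad\kappa_i:=\int k_{t_i,Z}\,d\beta_i .$$

Write $\bar p_i:=\max\{p_i,1/n\}$. Then $\mathbb E\xi_i^2\le2p_i/n$ and $\mathbb E|\xi_i|\le2p_i/\sqrt{n\bar p_i}$.

Given the $X_k$ and the labels, the $\kappa_i$ are independent, and their means $\bar\kappa_i=\int k_{t_i,Z}\,d\pi(\cdot\mid i)$ are nonrandom. Also, $\sum_i\xi_i\bar\kappa_i$ is the difference of two independent sample means with the same law. Hence
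$$\mathbb E\Big\|\sum_i\xi_i\kappa_i\Big\|^2=\mathbb E\Big\|\sum_i\xi_i\bar\kappa_i\Big\|^2+\sum_i\mathbb E\big[\xi_i^2\|\kappa_i-\bar\kappa_i\|^2\big]\le\frac Cn\sum_ip_it_i^{2-m/2}.$$

*Step 3: One smoothing scale per decision.* We have shown that
$$\mathbb E\widehat W-W(\mu,\nu)\le\frac C{\sqrt n}\Big[\sum_ip_i\bar p_i^{-1/2}t_i+\Big(\sum_ip_it_i^{2-m/2}\Big)^{1/2}\Big].$$
Let $\mathcal Q:=\sum_ip_i\bar p_i^{\gamma-1}$, and take $t_i:=\bar p_i^{1/(m-2)}\mathcal Q^{-2/m}$. Both terms in the bracket then equal $\mathcal Q^{1-2/m}=\mathcal Q^{1/(2\gamma)}$. ∎

## Appendix B. Additional Results and Proofs for Section 4

Constants may now depend on the dimension. In Sections B.1 and B.2, $m\ge3$ is arbitrary.

### B.1. Circuits

A *circuit* consists of a finite set $U\subset\mathbb R^m$ of *sites*, directed *arcs* with capacities $\kappa_e>0$, and directed *switches* of capacity $1$. Switches have length $1$ and share no endpoints with one another. Every arc $(u,u')$ must be *clear*, meaning that
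$$\max\{|v-u|,|v-u'|\}\ge|u-u'|\qquad\text{for all }v\in U .$$
The *weight* of the circuit is $|U|+\sum_{\text{arcs}}\kappa_e$.

A *potential* is a function $f$ on $U$ that does not decrease along arcs and satisfies $|f(u)-f(v)|\le|u-v|^2$. It *certifies* a set $O$ of switches if it increases by exactly $1$ along each of them.

A circuit has *format* $(A,\ell,T)$ if $U\subset[0,A\ell]^m$, its arcs have length at most $\ell$, and $\ell e_1,\dots,T\ell e_1$ are sites. These $T$ sites are its *terminals*.

**Lemma 5 (Wiring).** *Take at most $A'^m$ copies of a circuit of format $(A,\ell,T)$, and $E\ge1$ symbols called hubs, where $A,A'$ are positive integers and $T+E^2<A$. Assign each terminal of each copy to a hub. Specify ordered pairs of distinct hubs, called links, distinguish $T'\le A'$ hubs, and fix $\kappa>0$. Then translates of the copies can be completed, by new sites and new arcs of capacity $\kappa$, to a circuit of format $(A',(A+E+1)\ell,T')$ with the following properties.*

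*(i) The new sites and the terminals of the copies are partitioned into one set per hub. This set is strongly connected by new arcs. It contains the terminals assigned to the hub, and one new terminal if the hub is distinguished. The only new arcs between different sets are one for each link, in the direction of that link.*

*(ii) The added weight is at most $(3AA')^m(1+2m\kappa)$.*

*(iii) A function is a potential if it is a potential on each copy, is constant on each hub's set, does not decrease along links, and has oscillation at most $\ell^2$.*

**Proof of Lemma 5.** Measure lengths in units of $\ell$, and let $P:=A+E+1$. Place the copies in distinct cubes $Pk+[E+1,P]^m$, where $k\in\{0,\dots,A'-1\}^m$.

Give hub $h\in\{1,\dots,E\}$ the *grid* of integer points of $[0,A'P]^m$ that have at least $m-1$ coordinates congruent to $h$ modulo $P$. Join neighboring points of a grid by arcs in both directions. Each grid is connected and avoids the cubes. Different grids are disjoint because $2(m-1)>m$.

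For $E+1<a\le P$ and $0\le h\le E+1$, write $[k,a,h]:=Pk+(a,h,\dots,h)$. This point lies in grid $h$ if $1\le h\le E$. Terminal $i$ of the copy in cube $k$ is $[k,E+1+i,E+1]$, and new terminal $i$ is $[(i-1)e_1,P,0]$.

For a hub $h$ and $h'\ne h$, consider the lattice path from $[k,a,h]$ to $[k,a,h']$ that changes coordinates $2,\dots,m$ in turn. At an interior point, the offsets of these coordinates from $Pk$ are not all equal, and one of them lies in $\{1,\dots,E\}$. Interior points therefore avoid all grids and cubes. Paths with different $(k,a)$ are disjoint.

Join every old and new terminal to its hub by such a path, with arcs in both directions. For each link $(h,h')$, use such a path with $k=0$ and its own value $a\in(E+1+T,P)$. There are $A-T-1\ge E^2$ such values. Make the last step of this path one-way, and its other steps two-way. In every case, the interior points belong to hub $h$. This gives (i). There are at most $(3AA')^m$ lattice points in the box, which gives (ii).

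A new site is at distance at least $1$ from every other site, and different copies are at distance at least $1$ from each other. This gives (iii) and keeps the old arcs clear. Each new arc has length $1$ and a new endpoint, so it is clear too. ∎

### B.2. Hiding a potential or a circulation

For a random set $O$ of switches, an *$\eta$-experiment* observes one variable per switch. These variables are independent given $O$. The law of each depends only on whether its switch is in $O$, and its two possible laws are at $L^1$ distance at most $\eta$.

**Proposition 2 (Hard circuits).** *There are constants $C_m,\eta_*>0$ such that, for every $k\ge C_m$, there is a circuit of weight at most $k$ in a cube $[0,R]^m$, with $R^m\le C_mk$ and arcs of length at most $R$. It carries two distributions $\Pi_0,\Pi_1$ on sets of exactly $V\ge k/C_m$ switches, with the following properties.*

*(a) Every $O$ in the support of $\Pi_1$ is certified by a potential with $|f|\le R^2$.*

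*(b) For every $O$ in the support of $\Pi_0$, some circulation on the arcs and on $O$ respects the capacities and has total flow at least $3V/4$ on $O$.*

*(c) In every $\eta_*$-experiment, the laws of the observations under $\Pi_0$ and $\Pi_1$ are at $L^1$ distance at most $1/V$.*

**Proof of Proposition 2.** We build a sequence of circuits, called modules, and then close one of them.

*Step 1: The invariants.* Let $j_0$ be a power of two, large enough that all inequalities asserted below for large $j$ hold for $j\ge j_0$. Put $A_j:=2^{\lceil\sqrt j\rceil}$. Let $q_j$ be the least power of two that is at least $\lfloor\log_2j\rfloor^2$, and let $\mathbb F_j$ be the field of that size. Define
$$\mathcal T_j:=\{x\in\mathbb Z^{\mathbb F_j}:\|x\|_\infty\le2j^5\},\qquad\mathcal X_j:=\{0,\dots,j^5-1\}^{\mathbb F_j}.$$

The module of level $j$ has format $(A_j,\ell_j,|\mathcal T_j|)$, with terminals indexed by $\mathcal T_j$. It comes with positive numbers $\upsilon_j,F_j$ and integers $b_j,H_j,V_j$ such that
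$$
\tfrac14\le b_j/j^2\le\tfrac12,\qquad\tfrac34\le F_jH_j/V_j\le1,\qquad\ell_j\ge\max\{A_j,\,6j^5\upsilon_j\}. \tag{8}
$$
For each *state* $t\in\mathbb F_j$, it has a distribution $\Pi_{j,t}$ on sets of $V_j$ switches. Write $D_{j,t}:=j^2e_t-b_j\mathbf 1$. Every $O$ in the support of $\Pi_{j,t}$ has two properties.

- **(P)** Some potential with $|f|\le3j^5\upsilon_j$ certifies $O$ and equals $\upsilon_jx_t$ at each terminal $x$.
- **(W)** For each $x\in\mathcal X_j$, there is a random directed walk from terminal $x$ to terminal $x+D_{j,t}$. It uses only arcs and switches in $O$, and makes exactly $H_j$ switch traversals. For uniform $x$, the expected number of traversals of each arc or switch is at most its capacity divided by $F_j$.

*Step 2: The first module.* Let $j=j_0$ and $\ell:=12j^3$. The elementary circuit has sites $ie_1$ for the integers $\ell\le i\le2\ell$, joined in increasing order. Its first step is a switch, and the others are arcs of capacity $1$. It has format $(A_j,\ell,2)$.

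Set $b_j:=j^2/2$, $\upsilon_j:=2/j^2$, $H_j:=1$ and $V_j:=F_j:=|\mathcal X_j|$. Apply Lemma 5 with $A'=A_j$, hubs $\mathcal T_j$ (all distinguished), no links, and $\kappa=2F_j$. Use one elementary copy for each $(t,x)\in\mathbb F_j\times\mathcal X_j$, and assign its terminals to $x$ and $x+D_{j,t}$, in that order.

In state $t$, let $O$ consist of the switches with first index $t$. Give hub $x$ the value $\upsilon_jx_t$, and keep $f$ constant along the arcs of each copy. Then $f$ rises by $1$ along switches in $O$ and falls by $1$ along the others. Its oscillation is at most $\ell$, so (P) holds. For (W), pass through copy $(t,x)$, using simple paths in the two hubs. The inequalities (8) hold as well.

*Step 3: The next module.* We choose a code $\Omega\subset\mathbb F_j^r$, a surjective labeling $\tau:\Omega\to\mathbb F_{j+1}$, and a number $g$ such that distinct words agree in at most $g$ coordinates.

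- If $j+1$ is not a power of two, then $\mathbb F_{j+1}=\mathbb F_j$. Take $r=1$, $\Omega=\mathbb F_j$, $\tau=\mathrm{id}$ and $g=0$.
- If $j+1$ is a power of two, take $r=q_j$ and $g=4$. Assign distinct pairs $(a_3,a_4)\in\mathbb F_j^2$ to the labels. The words with a given label are the evaluations on $\mathbb F_j$ of the polynomials $\sum_{i=0}^4a_iX^i$, with $a_0,a_1,a_2$ arbitrary. Any three coordinates of a uniform word with a given label are independent and uniform.

Define linear maps into $\mathbb Z^\Omega$ by
$$(\iota_cx)_\omega:=x_{\omega_c}\quad(x\in\mathbb Z^{\mathbb F_j},\ 1\le c\le r),\qquad(\iota\zeta)_\omega:=\zeta_{\tau(\omega)}\quad(\zeta\in\mathbb Z^{\mathbb F_{j+1}}).$$
Put $G:=rj^8$ and $L:=(j+1)^2j^6$, and define the integer boxes
$$\mathcal R:=\big[-G(j+1)^2,\ G(j+1)^5+G(j+1)^2\big)^{\mathbb F_{j+1}},\qquad\Xi:=[-2j^5,\ G+2j^5)^\Omega .$$
Let $\mathcal J:=\{1,\dots,r\}\times\mathcal R\times\Xi$. Take $N_j:=\lfloor A_{j+1}^m/|\mathcal J|\rfloor$ copies of the level-$j$ module for each index in $\mathcal J$, and let $M_j:=N_j|\mathcal J|$. Wire them as follows.

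- The hubs are the $z\in\mathbb Z^\Omega$ with $\|z\|_\infty\le2G(j+1)^5$.
- There is a link from $z$ to $z'\ne z$ whenever $z\le z'$ coordinatewise.
- Terminal $x$ of a copy with index $(c,\zeta,\xi)$ is assigned to hub $\iota\zeta+\xi+\iota_cx$.
- New terminal $x'\in\mathcal T_{j+1}$ belongs to hub $G\iota x'$.

We have $|\Omega|\le q_j^5$. Hence the number $E_j$ of hubs and the numbers $|\mathcal J|$, $|\mathcal T_j|$, $|\mathcal T_{j+1}|$ and $32G$ are all $\exp(O(\log^{11}j))$, and so at most $A_j^{1/3}$ for large $j$. Lemma 5 thus applies with $A'=A_{j+1}$. The capacity $\kappa$ is chosen in Step 5.

In state $t'$, draw a uniform word $\omega$ with label $t'$. Given $\omega$, draw the switches of the copies independently, using $\Pi_{j,\omega_c}$ for a copy with first index $c$. Thus $V_{j+1}=M_jV_j$.

*Step 4: Property (P).* Give hub $z$ the value $\upsilon_jz_\omega$. On a copy with index $(c,\zeta,\xi)$, use its potential from (P) plus the constant $\upsilon_j(\iota\zeta+\xi)_\omega$. The two definitions agree at the terminals, and the values do not decrease along links.

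With $\upsilon_{j+1}:=G\upsilon_j$, new terminal $x'$ has value $\upsilon_{j+1}x'_{t'}$, and $|f|\le3(j+1)^5\upsilon_{j+1}$. By (8),
$$6(j+1)^5\upsilon_{j+1}\le32G\ell_j\le A_j\ell_j\le\min\{\ell_j^2,\ell_{j+1}\}.$$
Lemma 5(iii) now gives (P). Since also $\ell_{j+1}\ge A_j^2\ge A_{j+1}$, the last part of (8) persists.

*Step 5: Property (W).* Put
$$\theta:=rj^2e_{t'}-(rb_j-gj^2)\mathbf 1,\qquad b_{j+1}:=\big\lfloor(j+1)^2(b_j/j^2-g/r)\big\rfloor-2 .$$
The ratio $b_j/j^2$ decreases by at most $g/r+3/(j+1)^2$ in each step. The total decrease is at most $\sum_{i\ge\log_2j_0}4/i^2+3/j_0\le1/4$, so the first part of (8) persists. Also $\|\theta\|_\infty\le rj^2$.

Coordinate $\omega'$ of $\sum_c\iota_cD_{j,\omega_c}$ equals $j^2\#\{c:\omega_c=\omega'_c\}-rb_j$. The agreement bound and the definition of $b_{j+1}$ therefore give
$$
\sum_{c=1}^r\iota_cD_{j,\omega_c}\le\iota\theta,\qquad L\theta+2G\mathbf 1\le GD_{j+1,t'}. \tag{9}
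$$

Start at terminal $x'\in\mathcal X_{j+1}$. Draw $\zeta_0$ uniformly from $Gx'+\{0,\dots,G-1\}^{\mathbb F_{j+1}}$, and independently draw $\xi_0$ uniformly from $\{0,\dots,G-1\}^\Omega$. Move to hub $\iota\zeta_0+\xi_0\ge G\iota x'$. The walk then makes rounds $k=0,\dots,L-1$, each consisting of passes $c=1,\dots,r$.

Before pass $c$ of round $k$, the walk is at hub
$$\iota(\zeta_0+k\theta)+\xi_0+s_c,\qquad s_c:=\sum_{c'<c}\iota_{c'}D_{j,\omega_{c'}} .$$
Draw a fresh uniform $x\in\mathcal X_j$ and a uniform copy with index
$$(c,\ \zeta_0+k\theta,\ \xi_0+s_c-\iota_cx).$$
This index lies in $\mathcal J$, because $\|k\theta\|_\infty\le G(j+1)^2$ and $\|s_c\|_\infty\le j^5$. Terminal $x$ of that copy belongs to the current hub. Follow the copy's walk from $x$, which advances the hub by $\iota_cD_{j,\omega_c}$.

After pass $r$, the first inequality in (9) allows a move to hub $\iota(\zeta_0+(k+1)\theta)+\xi_0$. After the last round, the second allows a move to terminal $x'+D_{j+1,t'}$. The walk makes $H_{j+1}:=rLH_j$ switch traversals.

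For uniform $x'$, the pair $(\zeta_0,\xi_0)$ is uniform on a set of size $N^\circ:=(G(j+1)^5)^{q_{j+1}}G^{|\Omega|}$. In one round, the walk thus starts a pass in a given copy at a given terminal with probability at most $1/(N^\circ N_j|\mathcal X_j|)$. Inside the copies, (W) therefore holds with
$$F_{j+1}:=F_jN^\circ N_j/L.$$
The walk has $rL+1$ stretches on new arcs, and we take each to be a simple path. So $\kappa:=(rL+1)F_{j+1}$ gives (W) on the new arcs. Finally, for large $j$,
$$\frac{F_{j+1}H_{j+1}/V_{j+1}}{F_jH_j/V_j}=\frac{N^\circ}{|\mathcal R||\Xi|}=\Big(1+\frac2{(j+1)^3}\Big)^{-q_{j+1}}\Big(1+\frac4{rj^3}\Big)^{-|\Omega|}\in[1-j^{-2},1].$$
The ratio $F_jH_j/V_j$ starts at $1$, so the middle part of (8) holds at all levels.

*Step 6: Weight and volume.* By (8), $\kappa\le2V_{j+1}/H_j$. By Lemma 5(ii), the ratio of the weight to $V_j$ increases in step $j$ by at most
$$(3A_jA_{j+1})^m\big(1/V_{j+1}+4m/H_j\big).$$
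This is summable because $V_j,H_j\ge2^{j-j_0}$.

The ratio $(A_j\ell_j)^m/V_j$ is multiplied in step $j$ by
$$\big(1+(E_j+1)/A_j\big)^mA_{j+1}^m/M_j=1+O(A_j^{-2/3}).$$
The product of these factors converges. Both the weight and the volume of the module are therefore $O(V_j)$.

*Step 7: Indistinguishability.* Let $\eta_j$ be the supremum, over $\eta_*$-experiments and pairs of states, of the $L^1$ distance between the observation laws at level $j$. We have $\eta_{j_0}\le2V_{j_0}\eta_*$. When $r=1$, we have $\eta_{j+1}\le M_j\eta_j$.

In a coding step, let $P^c_t$ be the joint observation law of the copies with first index $c$ when they are in state $t$. Let $\bar P^c$ be its average over $t$, so that $\|P^c_t-\bar P^c\|_1\le M_j\eta_j/r$. The law in state $t'$ is
$$\mathbb E_\omega\bigotimes_c\big(\bar P^c+(P^c_{\omega_c}-\bar P^c)\big).$$
Expand the product. Terms with one, two or three centered factors vanish, by three-wise independence. If $M_j\eta_j\le1/2$, the law is thus within $\sum_{i\ge4}(M_j\eta_j)^i$ of $\bigotimes_c\bar P^c$, which does not depend on $t'$. Hence $\eta_{j+1}\le4(M_j\eta_j)^4$.

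Choose $\eta_*$ so that $\eta_J\le2^{-10mJ^{3/2}}$ for $J=j_0$. Suppose that this inequality holds for a power of two $J\ge j_0$. For $j<2J$ we have $A_{j+1}^m\le2^{2m\sqrt J}$, so
$$
A_{j+1}^m\eta_j\le2^{-8mJ^{3/2}}\qquad(J\le j<2J). \tag{10}
$$
It follows that $\eta_{2J}\le4\cdot2^{-32mJ^{3/2}}\le2^{-10m(2J)^{3/2}}$. By induction, (10) holds for every such $J$. In the same range of $j$,
$$
A_{j+1}^mV_j\le V_{j_0}2^{4mJ^{3/2}}\le2^{8mJ^{3/2}}. \tag{11}
$$

*Step 8: Closing the walks.* Given $v\ge V_{j_0}$, choose $j$ with $V_j\le v<V_{j+1}$. Put $A':=\lfloor(v/V_j)^{1/m}\rfloor\le A_{j+1}$, $M:=A'^m$ and $V:=MV_j$. Then $2^{-m}v\le V\le v$.

Wire $M$ copies of the level-$j$ module with hubs $\mathcal T_j$, assigning terminal $x$ to hub $x$. Use a link from $x+D_{j,0}$ to $x$ for each $x\in\mathcal X_j$, no distinguished hubs, and $\kappa:=MF_j\le V/H_j$. Let $R$ be the side of the resulting cube. As in Step 6, the weight and $R^m$ are $O(V)$.

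Under $\Pi_t$, for $t\in\{0,1\}$, put the copies independently in state $t$.

In state $1$, give hub $x$ the value $\upsilon_jx_1$. This value increases along links, because coordinate $1$ of $D_{j,0}$ is $-b_j$. Property (P), (8) and Lemma 5(iii) give (a).

In state $0$, close each walk in (W) by a simple path through its link. Sum the expected traversal counts over the copies, with $x$ uniform, and multiply by $F_j$. The result is a feasible circulation with switch flow $MF_jH_j\ge3V/4$, which gives (b).

By (10) and (11), $M\eta_j\le1/V$, which gives (c). Taking $v$ to be a sufficiently small constant multiple of $k$ completes the proof. ∎

### B.3. Proof of Theorem 2

In this proof, $m:=d-1$.

*Step 1: Lifting to a linear program.* For a finite set $U\subset[0,1]^m$, let $S$ be the convex hull of the points $w_u:=(u,|u|^2)$, $u\in U$. Identify a location $v\in[0,1]^m$ with the coefficient vector $(-2v,1)$. Then $w_u$ is the unique optimal decision at location $u$, and its regret at $v$ is
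$$c(u,v)=|u-v|^2-\operatorname{dist}(v,U)^2\le m .$$
Dividing the coefficient vectors by $m$ at the end gives $B\le1$.

We may assign several entries of $p$ to the same $u$. Indeed, replacing $u$ by distinct nearby points changes all regrets, and hence all divergences, by an arbitrarily small amount, and it leaves the observations unchanged.

First take $U=\{0,e_1\}$, put all shares at $0$, and let $\nu$ be supported on $U$. The divergence is $\nu(\{e_1\})$, so the two-point bound for a Bernoulli mean gives a lower bound $cn^{-1/2}$. This proves the theorem for $d\le5$, and whenever the sum $\mathcal Q$ in (1) is below a given constant. Assume from now on that $d\ge6$ and that $\mathcal Q$ is large.

*Step 2: One circuit per class of shares.* Merge the entries of $p$ below $1/n$ into *lumps* of mass in $[1/n,2/n)$, leaving over a mass below $1/n$. Every other entry is a lump by itself. For $s\ge0$, let $k_s$ count the lumps of mass in $(2^{-s-1},2^{-s}]$. Then
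$$\mathcal Q\le1+2\sum_sk_s2^{-s\gamma}.$$
Retain only the classes with $k_s\ge C_12^{s/4}$, where $C_1\ge C_m$ is a large constant. Since $\gamma>1/2$, the other classes contribute $O(C_1)$ to the sum. As $\mathcal Q$ is large, the retained sum $\mathcal Q':=\sum_sk_s2^{-s\gamma}$ is at least $\mathcal Q/4$. All sums over $s$ below run over retained classes.

Put $\sigma_s:=\frac12(k_s2^{-s\gamma}/\mathcal Q')^{1/m}$. Cubes with these sides fit in $[0,1]^m$ with disjoint interiors: after rounding the sides up to powers of two, their total volume is at most $1$, and they can be placed in decreasing order.

Take the circuit of Proposition 2 for $k=k_s$, with parameters $R_s$ and $V_s$. Scale it by $\lambda_s:=\sigma_s/(3R_s)$ and place it in the central subcube of side $\sigma_s/3$ of cube $s$. Let $U$ consist of all these sites and the origin.

Circuits $s$ and $s'$ are at distance at least $(\sigma_s+\sigma_{s'})/3$, and circuit $s$ is at distance at least $\sigma_s/3$ from the origin. All arcs therefore remain clear in $U$.

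*Step 3: The populations.* Let $\kappa(u)$ be the total capacity of the arcs entering $u$. Give each site $u$ of circuit $s$ exactly $1+\lfloor\kappa(u)\rfloor$ lumps of class $s$. This is possible because the circuit has weight at most $k_s$. Put all remaining shares at the origin. This defines $\mu$, and the mass at a site of circuit $s$ satisfies
$$\alpha(u)\ge(1+\kappa(u))2^{-s-2}.$$

Let $a_s:=\epsilon\sqrt{2^{-s}/n}$ for a small constant $\epsilon\le1/8$. Since $2^{-s}\ge1/n$, we have $a_s\le\epsilon2^{-s}$.

Starting from $\alpha$, move mass $a_s\kappa_e$ from the head of each arc $e$ of circuit $s$ to its midpoint. Call the result $\nu_0$. Every site of circuit $s$ keeps mass at least $2^{-s-2}$.

Under hypothesis $t\in\{0,1\}$, draw a set $O_s$ from $\Pi_t$ independently in each circuit. Obtain $\nu$ from $\nu_0$ by moving mass $a_s$ from the head to the tail of each switch in $O_s$. Let $\mathcal Y$ consist of the sites and the midpoints, and put
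$$\Delta:=\tfrac14\sum_sa_s\lambda_s^2V_s .$$
Using $V_s\ge k_s/C_m$, $R_s^m\le C_mk_s$ and $\frac12+\frac{2\gamma}m=\gamma$, we obtain
$$
\Delta\ge c\,n^{-1/2}(\mathcal Q')^{-2/m}\sum_sk_s2^{-s\gamma}\ge c'\,\Psi_{n,d}(p). \tag{12}
$$

*Step 4: Separating the divergences.* Let $y_e$ be the midpoint of an arc $e=(u,u')$. Since the arc is clear, every site $v$ satisfies
$$
\begin{aligned}
|v-y_e|^2-|u-y_e|^2&=\tfrac12\big(|v-u|^2+|v-u'|^2-|u-u'|^2\big)\\
&\ge\tfrac12\min\{|v-u|^2,|v-u'|^2\}.
\end{aligned}\tag{13}
$$
Thus $u$ and $u'$ are nearest sites to $y_e$, and the left side equals $c(v,y_e)$. In particular, no midpoint is a site.

Under hypothesis $1$, let $f_s$ be the potentials from Proposition 2(a). Set $\phi:=\lambda_s^2f_s/2$ on circuit $s$, and $\phi(0):=0$. On circuit $s$ we have $|\phi|\le\frac12(\sigma_s/3)^2$. The separation in Step 2 therefore gives $|\phi(u)-\phi(v)|\le\frac12|u-v|^2$ on all of $U$. Together with (13) and $\phi(u)\le\phi(u')$, this yields
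$$c(v,y_e)\ge\phi(v)-\phi(u'),\qquad c(v,v')\ge\phi(v)-\phi(v')\qquad(v,v'\in U).$$
Integrate these inequalities against any coupling of $\alpha$ and $\nu$. The contributions of $\alpha$ and $\nu_0$ cancel, and each switch in $O_s$ contributes $a_s\lambda_s^2/2$. Hence $W(\mu,\nu)\ge2\Delta$.

Under hypothesis $0$, let $F$ denote the circulations from Proposition 2(b). Use the following transport plan.

- The midpoint of arc $e$ receives $a_sF_e$ from its tail and $a_s(\kappa_e-F_e)$ from its head.
- The tail of each switch $e\in O_s$ receives $a_s(1-F_e)$ from its head.
- Each site serves the rest of its own $\nu$-mass.

All these amounts are nonnegative. By conservation of flow, each site $u$ ships exactly $\alpha(u)$. Only the second kind of shipment incurs regret, namely $\lambda_s^2$ per unit. Hence $W(\mu,\nu)\le\Delta$.

*Step 5: Testing.* Suppose first that the sample size is $N\sim\mathrm{Poisson}(2n)$. Given $\nu$, the counts at the points of $\mathcal Y$ are independent Poisson variables and form a sufficient statistic. Only the counts at endpoints of switches depend on the sets $O_s$.

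At each such endpoint $u$, the Kullback–Leibler divergence between the two possible laws is at most $2na_s^2/\nu_0(u)\le8\epsilon^2$. By Pinsker's inequality, the counts form an $\eta_*$-experiment when $\epsilon$ is small enough. By Proposition 2(c), the two hypotheses are at $L^1$ distance at most
$$\sum_s\frac1{V_s}\le\frac{C_m}{C_1}\sum_{s\ge0}2^{-s/4}\le\frac13,$$
provided that $C_1$ was chosen large enough.

The law of $N$ is the same under both hypotheses, and $\mathbb P(N\ge n)\ge1/3$ by Cantelli's inequality. The distance is nondecreasing in the sample size. For $n$ observations it is therefore at most $1$, so every test errs with probability at least $1/4$ under one of the hypotheses.

Apply this to the test that compares $\widetilde W$ with $3\Delta/2$. For some $\nu$, the estimation error is at least $\Delta/2$ with probability at least $1/4$. After the perturbation and rescaling in Step 1, it is at least $\Delta/(3m)$. Inequality (12) completes the proof. ∎
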